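# Testing for Monotonic Heteroskedasticity in High Dimensions: Minimax Rates and the Value of Model-X Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi (2022) combined coordinate-wise knockoffs with a machine learning estimate of the mean to test homoskedasticity against monotonic variance functions. We determine when this problem can be solved. Let the variance depend monotonically on $s$ of $p$ features, with unknown directions and arbitrary interactions. If the feature distribution is known and the mean estimate has squared $L^4$ error at most $B$, then under polynomial growth conditions the minimax separation rate in $L^1$ is

$$\frac{\sqrt s}{\log s}\left(\sqrt{\frac{s\log(1+\sqrt p/s)}{n}}+B\right).$$

This rate holds for each nondegenerate independent design, well-conditioned Gaussian design and uniformly positive hidden Markov design. One test attains it without knowing $s$. With polynomially many observations, the feature distribution must be known to accuracy of order $\log s/\sqrt s$, and this threshold is sharp. If the features are only known to have a density between $1/2$ and $2$ on the unit cube, the required sample size rises from $O(s^2\log p)$ to $\exp(s^{1/3+o(1)})$. Thus model-X knowledge, which is not needed for the validity of a test of this global null, is indispensable for its power.

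## 1 Introduction

Features that change the variability of a response are of direct interest in genetics, economics and finance. Their number may be large and their joint effect need not follow a parametric model. It is often plausible, however, that each acts in one direction.

Consider the study of HIV-1 drug resistance in Chi (2022), which has hundreds of mutations and hundreds of patients. Resistance might become more variable whenever any one of many combinations of mutations is present. The heteroskedasticity is then strong, although no single mutation accounts for much of it. We ask how many patients are needed to detect it, and how well the mean and the distribution of the mutations must be known.

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ from the model

$$Y=m(X)+\varepsilon\,\zeta(X_{S^*}),\tag{1}$$

where $\varepsilon$ is independent of $X$, has mean zero and variance one, and has an unknown distribution. Write $v(x)=\zeta^2(x_{S^*})$. We call a function *monotonic* if it is nondecreasing in some coordinates and nonincreasing in the others. The Breusch–Pagan problem with monotonic alternatives is

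$$H_0:\ S^*=\emptyset\qquad\text{against}\qquad H_1:\ v\text{ is monotonic},\quad |S^*|\le s,\quad \|v-\mathbb Ev\|_1\ge\rho .\tag{2}$$

The variance difference Breusch–Pagan (VDBP) test of Chi (2022) selects one feature and compares it with its knockoff. Its null theory requires a mean squared error of $o(n^{-1/2})$ for the estimate of $m$, and its power theory assumes lower bounds on the signals of individual features. As in model-X inference generally (Candès et al., 2018), the distribution of $X$ is taken as known. That paper gives no lower bounds, and it leaves unknown feature distributions to future work.

We obtain three results. Put $\psi=s\log(1+\sqrt p/s)$.

First, we find the minimax rate for (2), including its logarithmic factors and the effect of the mean (Theorems 3 and 4). With an accurate mean, heteroskedasticity of fixed size can be detected with order $s\psi/\log^2s$ observations, and no smaller order suffices. The squared error of the mean estimate must be of order at most $\log s/\sqrt s$.

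Second, an error in the feature distribution can be tolerated up to the same order $\log s/\sqrt s$, and no further (Theorem 5 and Corollary 1).

Third, under the usual nonparametric assumption of an unknown density bounded above and below, the required sample size is $\exp(s^{1/3+o(1)})$ (Theorem 6). For each known density in this class it is polynomial. Both are far below the $\exp(c\sqrt s)$ observations needed to estimate a monotonic function (Blum et al., 1998).

One mechanism explains these results. Every monotonic function of size one contains a first-order trend of size at least of order $\log s/\sqrt s$, which coordinate-wise knockoffs can measure. Conversely, there are monotonic functions that look, in a sample of size $n$, like a trend of size $\log n/\sqrt s$ plus independent noise. This trend can be hidden by sampling error, imitated by an error in the mean, or cancelled by a slight reweighting of the features.

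Related work on heteroskedasticity includes the tests of Breusch and Pagan (1979) and Li and Yao (2019) for linear models. Kotekal and Kundu (2023) found minimax rates for Hölder functions of one feature, and showed that arbitrary variance profiles cannot be detected when the error distribution is unknown. Aronow and Lopatto (2026) studied variance estimation under an unknown bounded density in fixed dimension. We treat the mean as in the black-box framework of Balakrishnan et al. (2023). The quantity $\psi$ comes from sparse linear signal detection (Ingster et al., 2010; Collier et al., 2017), and our use of screening followed by a quadratic statistic follows Carpentier et al. (2019).

Our tools come largely from the analysis of Boolean functions. On the uniform hypercube, $\log s/\sqrt s$ is the optimal advantage for weak learning of monotone functions. Blum et al. (1998) proved the impossibility half with random formulas like those of Talagrand (1996), and O'Donnell and Wimmer (2013) proved the other half with ideas of Kahn et al. (1988). Our lower bounds adapt these random formulas. The closest testing results concern uniformity of a distribution on the hypercube. Up to logarithms, it takes $p$ observations under monotonicity with known directions (Rubinfeld and Servedio, 2009) and $p^{3/2}$ with unknown directions (Lee et al., 2026). Those problems involve no sparsity, dependent design, nuisance mean or unknown design. Biau (2026) used influences to study estimation of monotone functions.

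Section 2 introduces the tests, Section 3 analyzes the test size, and Section 4 gives the power analysis and the lower bounds. All proofs are in the Supplementary Material.

### 1.1 Notation

The feature distribution supplied to the statistician is $P_0$. Expectations, variances and $L^r$ norms under $P_0$ are written $\mathbb E_0$, $\mathrm{Var}_0$ and $\|\cdot\|_r$. The Euclidean norm is $\|\cdot\|$. We measure heteroskedasticity by $d(v)=\|v-\mathbb E_0v\|_1$, and assume $2\le s\le p$.

Let $H(r)=-r\log r-(1-r)\log(1-r)$. For a $\{0,1\}$-valued function $f$, put

$$I_j(f)=\mathbb E_0\,H\{\mathbb E_0(f\mid X_{-j})\},$$

the conditional entropy of $f(X)$ given $X_{-j}$. For $g$ on $\{-1,1\}^p$, $\partial_jg$ is its value with the $j$th argument set to $1$ minus its value with that argument set to $-1$. Positive constants $c,C$ depend only on the fixed parameters $K,\alpha,A,\gamma$ introduced below and, in Theorem 6, on $\rho$.

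## 2 Hypothesis testing procedures

Let $\widehat m$ be any estimate of $m$, such as a random forest, trained on an independent sample. We condition on that sample and write $R_i=Y_i-\widehat m(X_i)$.

### 2.1 Coordinate-wise knockoff scores

Draw a coordinate-wise knockoff $\widetilde X_j$ from the conditional distribution of $X_j$ given $X_{-j}$ under $P_0$. Let $F_j^-=\mathbb P(\widetilde X_j<X_j\mid X)$ and $F_j^+=\mathbb P(\widetilde X_j\le X_j\mid X)$.

**Definition 1 (Knockoff score).** The score $Z_j=Z_j(X)$ is the average of $\log\{u/(1-u)\}$ over $u\in[F_j^-,F_j^+]$. If the endpoints coincide, it is the value at that point.

For a continuous feature,

$$Z_j=\int_0^1\frac{u-\mathbf 1\{F_j^+\le u\}}{u(1-u)}\,du .$$

The numerator is the variance difference contrast of Chi (2022), up to sign and averaged over the knockoff, with the break at the conditional $u$-quantile. The score thus combines all breaks with inverse-variance weights. Let $Z=(Z_1,\dots,Z_p)^\top$ and $\theta=\mathbb E_0\{v(X)Z\}$.

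**Lemma 1.** *For every $P_0$ and every bounded monotonic $v\ge0$,*

$$|\theta_j|=\int_0^\infty I_j(\mathbf 1\{v>y\})\,dy\ \ge\ \mathbb E_0\big|v(X)-v(\widetilde X_j,X_{-j})\big| .$$

*In particular, $\theta_j=0$ for $j\notin S^*$.*

### 2.2 Aggregated variance difference test

Let $T_i=R_i^2Z(X_i)\in\mathbb R^p$, and split the sample into three parts of size $n_1=\lfloor n/3\rfloor$. For each integer $0\le L\le\min(\log p,n_1)$, we select a set $\widehat S_L$ of $p_L=\lceil pe^{-L}\rceil$ features.

For $L=0$ we keep all features. For $L\ge1$, form $L$ blocks of size $\lfloor n_1/L\rfloor$ from the first part, and let $\widehat\mu_j$ be a median of the block averages of $T_{ij}$. Then $\widehat S_L$ consists of the $p_L$ features with the largest $|\widehat\mu_j|$.

Let $\bar T'$ and $\bar T''$ be the averages of $T_i$ over the other two parts. The aggregated variance difference (AVD) test is

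$$\begin{aligned}\text{Test statistics}&:\quad U_L=\sum_{j\in\widehat S_L}\bar T'_j\,\bar T''_j,\\ \text{Test}&:\quad\text{reject }H_0\text{ if }\ U_L>z_L:=C_0\Big\{\frac{(L+1)\sqrt{p_L}}{n}+(B+\Delta)^2\Big\}\ \text{ for some }L.\end{aligned}\tag{3}$$

Here $B$ and $\Delta$ are the error bounds in Condition 2 below. The test does not use $s$. Given the scores, it takes $O(np\log p)$ operations.

### 2.3 Scan test for an unknown feature density

Let $X\in[0,1]^p$, and divide $[0,1]$ into $k$ equal intervals. A *grid box* restricts some coordinates to one such interval each. Let $\mathcal E$ contain all sets $\mathcal C\cap\{x:\tau^\top x>y\}$, where $y\in\mathbb R$, the vector $\tau\in\{-1,0,1\}^p$ has at most $s$ nonzero entries, and $\mathcal C$ is a grid box restricting only coordinates in the support of $\tau$. With $\widehat{\mathrm{Cov}}$ denoting sample covariance, the scan test is

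$$\text{reject }H_0\text{ if }\quad\sup_{E\in\mathcal E}\big|\widehat{\mathrm{Cov}}(R^2,\mathbf 1\{X\in E\})\big|>\kappa/2 .\tag{4}$$

The parameters $k$ and $\kappa$ are specified in Section A.6.

## 3 Analysis of the AVD test under the null

### 3.1 Regularity conditions

Fix $K\ge4$ and $0<\alpha<1/2$.

**Condition 1.** The function $v$ is monotonic, $0<v\le2$, $|S^*|\le s$, and $\mathbb E\varepsilon^4\le K$.

**Condition 2.** The error $\delta=m-\widehat m$ satisfies $|\delta|\le1$ and $\|\delta\|_4^2\le B$. The true feature distribution has a density $w$ with respect to $P_0$ such that $1/2\le w\le2$ and $\|w-1\|_2\le\Delta$.

The model-X setting is $\Delta=0$. No smoothness or sparsity of $m$ is assumed.

**Condition 3.** The following hold under $P_0$.

(a) $\|u^\top Z\|_r\le Kr\|u\|$ for all $u\in\mathbb R^p$ and $r\ge2$.

(b) Every monotonic $\{0,1\}$-valued $f$ satisfies

$$\mathrm{Var}_0f\le \frac{K\sum_jI_j(f)}{\log\{e/\max_jI_j(f)\}} .$$

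(c) There are signs $\xi_j\in\{-1,1\}$, each a nondecreasing function of $X_j$, such that

$$\mathrm{Var}_0\,g(\xi)\le K\sum_j\mathbb E_0\{\partial_jg(\xi)\}^2\qquad\text{and}\qquad P_0(\xi_J=b)\le e^{-|J|/K}$$

for all functions $g$, index sets $J$ and sign vectors $b$.

Parts (a) and (b) are used only in the upper bounds, and part (c) only in the lower bounds. Fix $0<\gamma\le1/2$. The following examples include the Gaussian and hidden Markov models commonly used to produce knockoffs (Candès et al., 2018; Sesia et al., 2019).

**Example 1.** The features are independent, and for each $j$ there is an $r_j$ with $\gamma\le P_0(X_j>r_j)\le1-\gamma$.

**Example 2.** The features are jointly Gaussian, and the eigenvalues of their covariance matrix lie in $[\gamma,1/\gamma]$.

**Example 3.** The features follow a hidden Markov model, possibly inhomogeneous, on a finite ordered alphabet with at least two symbols. All initial, transition and emission probabilities are at least $\gamma$.

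**Theorem 1.** *Examples 1–3 satisfy Condition 3 with $K$ depending only on $\gamma$.*

For independent features, part (b) is due to Keller (2011). Koehler et al. (2023) proved influence inequalities for discrete Markov random fields of bounded degree under a log-Sobolev inequality, which offers another route to part (b) in Example 3. Example 2 allows a dense dependence graph. Inequalities for Gaussian measures in terms of derivatives, rather than conditional entropies, are given by Cordero-Erausquin and Ledoux (2012).

### 3.2 Test size

**Theorem 2.** *Assume Conditions 1, 2 and 3(a), and let $n\ge3$. If $C_0$ is large enough in terms of $K$ and $\alpha$, the AVD test has size at most $\alpha$.*

We fix such a $C_0$ from now on.

**Remark 1.** Suppose that only a mean squared error bound $\|\delta\|_2^2\le B_1\le1$ is available in place of $\|\delta\|_4^2\le B$. Hölder's inequality gives $\mathbb E_0(\delta^2|u^\top Z|)\le KrB_1^{1-1/r}\|u\|$. Taking $r=\log(e^2/B_1)$ shows that Theorem 2, and Theorem 3 below, hold with $B=B_1\log(e/B_1)$. The lower bounds hold with $B=B_1$, since $\|\delta\|_2\le\|\delta\|_4$.

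## 4 Test power analysis

### 4.1 Signal strength of monotonic variance functions

The next lemma replaces assumptions on the signals of individual features.

**Lemma 2.** *Under Conditions 1 and 3(b), $\ \|\theta\|\ge c\,d(v)\log s/\sqrt s$.*

### 4.2 The minimax rate

Define

$$\rho_n=\frac{\sqrt s}{\log s}\Big(\sqrt{\frac\psi n}+B+\Delta\Big),\qquad \psi=s\log\Big(1+\frac{\sqrt p}s\Big).$$

**Theorem 3.** *Assume Conditions 1, 2, 3(a) and 3(b). The AVD test has power at least $1-\alpha$ whenever $d(v)\ge C\rho_n$.*

For the converse, fix $P_0$ and $\widehat m$. Let

$$\mathcal R_n(\rho)=\inf_{\text{tests}}\Big\{\sup_{v\text{ constant}}\mathbb P(\text{reject})+\sup_{d(v)\ge\rho}\mathbb P(\text{accept})\Big\},$$

where the suprema range over all models (1) satisfying Conditions 1 and 2.

**Theorem 4.** *Assume Condition 3(c), let $\Delta=0$, and fix $A\ge1$. Suppose that $s\ge C$ and $\log p\le s^A$, and that either $n\le s^A$ or $nB^2\le\psi$. Then*

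$$\mathcal R_n\big(\min\{c\rho_n,\,1/80\}\big)\ge1-\alpha .$$

In this range, $\rho_n$ is the minimax rate for each individual design in Examples 1–3. The known-mean rate is attained exactly when $B=O(\sqrt{\psi/n})$. For a fixed $\rho\le1/80$ and an accurate mean, the required sample size has order $s^2\log(ep/s^2)/\log^2s$ when $s\le\sqrt p$, and $s\sqrt p/\log^2s$ otherwise.

**Remark 2.** Selecting a single feature can lose a polynomial factor. Let $X$ be uniform on $\{0,1\}^p$ with independent knockoffs, and let $m$ be known and $\varepsilon$ Gaussian. Take $v=1+f$, where $f$ is the tribes function of Ben-Or and Linial (1990). Then $d(v)$ is bounded away from zero, while every feature has influence $O(\log p/p)$. Given the selected feature, the VDBP statistic is asymptotically normal with unit variance and mean $O(\sqrt n\log p/p)$. It therefore has trivial power when $n=o(p^2/\log^2p)$. The AVD test needs only order $p^{3/2}/\log^2p$ observations.

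### 4.3 Inexact and unknown feature distributions

When $m$ is known, permuting the residuals gives an exact test of $H_0$ for any feature distribution. One might therefore expect $P_0$ to be dispensable. The next theorem shows that it is not.

**Theorem 5.** *Assume Condition 3(c). If $\log^4(en)\le cs$ and $\Delta\ge C\log(en)/\sqrt s$, then $\mathcal R_n(1/8)\ge1-\alpha$, even when $B=0$. If the features are independent under $P_0$, the first requirement can be weakened to $\log^3(en)\le cs$.*

Theorems 2–5 immediately give a common threshold for the three sources of error.

**Corollary 1.** *Assume Condition 3, and let $s\to\infty$ with $n+\log p\le s^A$. If $\rho_n\to0$, then $\mathcal R_n(\rho)\to0$ for every $\rho>0$. If $\rho_n\to\infty$, then $\mathcal R_n(1/80)\to1$.*

Finally, let $P_0$ be uniform on $[0,1]^p$ and let $\Delta=1$. All that is known about the features is then that their density $w$ lies between $1/2$ and $2$.

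**Theorem 6.** *In this setting, let $B=0$ and fix $0<\rho\le1/8$. Let $n^*$ be the smallest $n$ with $\mathcal R_n(\rho)\le\alpha$. For $s\ge C$,*

$$\exp\big(cs^{1/3}\big)\ \le\ n^*\ \le\ \exp\big(Cs^{1/3}\log^{2/3}s\big)\,\log p .$$

*The scan test (4) attains the upper bound. If $w$ is known, then $Cs\psi/\log^2s$ observations suffice, whatever $w$ is.*

The exponent $1/3$ has a simple explanation. At the most extreme of $n$ observations, the trend described in the Introduction has size $\log^{3/2}n/\sqrt s$. A bounded density can cancel it as long as this quantity is small. Beyond that point the extreme observations become informative, and the half-spaces in (4) locate them.

## 5 Discussions

We have determined how the sample size, the accuracy of the mean and the accuracy of the feature distribution each limit the detection of monotonic heteroskedasticity. The last limitation cannot be removed by a better test. It matters for proposals to produce knockoffs from an estimated distribution, since an error that is harmless for validity can destroy worst-case power.

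Some questions remain open. Theorem 4 does not cover $s=(\log p)^{o(1)}$, and the exponents in Theorem 6 differ by a factor $\log^{2/3}s$. The threshold $C_0$ is conservative, and we have not studied its calibration. Our lower bounds use the fact that the error distribution in (1) is unknown. If it were known to be Gaussian, the kurtosis of the residuals would carry additional information.

---

# Supplementary Material

Section A proves the theorems and Section B proves Lemmas 1–3. Besides textbook inequalities, we use three published results.

**(T1)** (Keller, 2011, Proposition 2 of the arXiv version, after a quantile transformation.) If the coordinates of $X$ are independent and $f$ is $\{0,1\}$-valued, then $\mathrm{Var}f\le C\sum_j\omega\{I_j(f)\}$, where $\omega(x)=x/\log(e/x)$.

**(T2)** (Pisier, 1986.) If $N$ is a standard Gaussian vector, $g$ is smooth and $r\ge2$, then $\|g(N)-\mathbb Eg(N)\|_r\le C\sqrt r\,\{\mathbb E\|\nabla g(N)\|^r\}^{1/r}$.

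**(T3)** (Nelson, 1973, and the Hermite expansion.) If $(X,W)$ is Gaussian with canonical correlations at most $r_0$, then $\|\mathbb E\{g(X)\mid W\}\|_2\le\|g(X)\|_{1+r_0^2}$ and $\mathrm{Var}\,\mathbb E\{g(X)\mid W\}\le r_0^2\,\mathrm{Var}\,g(X)$.

We also use a form of an inequality of Aida and Stroock (1994). Let $\mathrm{osc}_jg(x)$ be the maximum minus the minimum of $g$ as $x_j$ alone varies.

**Lemma 3.** *Let a distribution on a finite product space satisfy $\mathrm{Var}\,g\le K\sum_j\mathbb E(\mathrm{osc}_jg)^2$ for all $g$. If $\mathrm{osc}_jh\le a_j$ everywhere and $\sum_ja_j^2\le\sigma^2$, then $\mathbb Ee^{\lambda(h-\mathbb Eh)}\le e^{C\lambda^2\sigma^2}$ for $|\lambda|\sigma\le c$.*

## A Proof of theorems

### A.1 Proof of Theorem 1

All expectations here are under $P_0$.

**Example 1.** The $Z_j$ are independent and centered, and each is a conditional expectation of a standard logistic variable. Bernstein's inequality gives (a), and (T1) gives (b). For (c), let $\xi_j=1$ exactly when $X_j>r_j$, and use independence and the Efron–Stein inequality.

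**Example 2.** We may take $X\sim N(0,\Sigma)$. Put $\Omega=\Sigma^{-1}$ and $g_j=(\Omega X)_j/\Omega_{jj}^{1/2}$. Each $g_j$ is standard normal, and their covariance matrix has norm at most $\gamma^{-2}$. With $\Phi$ the standard normal distribution function, $Z_j=\chi(g_j)$, where $\chi=\log\{\Phi/(1-\Phi)\}$ satisfies $|\chi'(y)|\le C(1+|y|)$. By (T2) and Minkowski's inequality,

$$\|u^\top Z\|_r\le C\sqrt r\,\Big\|\sum_ju_j^2\chi'(g_j)^2\Big\|_{r/2}^{1/2}\le Cr\|u\| .$$

This is (a).

We next make the features conditionally independent, a device used for spin systems by Bauerschmidt and Bodineau (2019). Write $X=W+(\gamma/2)^{1/2}N$, with $W$ Gaussian and $N$ an independent standard Gaussian vector. The squared canonical correlations of $(X,W)$ are at most $r_0^2=1-\gamma^2/2$. Hence (T3) gives

$$\mathrm{Var}\,g(X)\le C\,\mathbb E\,\mathrm{Var}\{g(X)\mid W\}.\tag{A.1}$$

Fix a $\{0,1\}$-valued $f$. Let $I_j=I_j(f)$, and let $I_j^W$ be the same quantity under the conditional distribution of $X$ given $W$. Put $\pi_j=\mathbb E(f\mid X_{-j})$ and

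$$\Lambda_j(X)=-f\log\pi_j-(1-f)\log(1-\pi_j).$$

Entropy is at most cross-entropy, so $I_j^W\le\mathbb E(\Lambda_j\mid W)$. Moreover, $\mathbb E\Lambda_j=I_j$ and $\mathbb P(\Lambda_j>y)\le2e^{-y}$. Since $1+r_0^2<2$, (T3) and interpolation between $L^1$ and a sufficiently high $L^r$ give

$$\mathbb E(I_j^W)^2\le\|\Lambda_j\|_{1+r_0^2}^2\le CI_j^{1+c}.$$

For $x,y\in(0,1]$ we have $\omega(x)\le x/\log(e/y)+x^2/y$. Taking $y=I_j^{c/2}$ yields $\mathbb E\,\omega(I_j^W)\le C\omega(I_j)$. Now apply (T1) conditionally on $W$ and use (A.1). This gives $\mathrm{Var}f\le C\sum_j\omega(I_j)$, which implies (b).

For (c), take $\xi_j=\operatorname{sign}X_j$. The variance bound follows from (A.1) and the conditional Efron–Stein inequality. On $\{\xi_J=b\}$ the variable $\sum_{j\in J}(b_jX_j)_-$ vanishes. Its mean is at least $|J|(\gamma/2\pi)^{1/2}$, and it is a $(|J|/\gamma)^{1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration bounds the probability by $\exp(-\gamma^2|J|/4\pi)$.

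**Example 3.** Let $W_j$ be the pair formed by the $j$th hidden state and $X_j$. Then $W$ is a Markov chain on at most $\gamma^{-2}$ states, with transition probabilities at least $\gamma^2$. For a function $g$ of $W$, put $D_j(g)=\mathbb E\,\mathrm{Var}(g\mid W_{-j})$. For every interval $J$ of indices,

$$\mathbb E\,\mathrm{Var}(g\mid W_{-J})\le C|J|\sum_{j\in J}D_j(g).\tag{A.2}$$

To see this, fix $W_{-J}$ and draw $y,y'$ independently from the conditional law of $W_J$. Pass from $y$ to $y'$ through the hybrids $(y'_{\le j},y_{>j})$. The two halves interact through one transition probability, so each hybrid has density at most $\gamma^{-4}$ relative to the conditional law. Each conditional probability of $W_j$ given $W_{-j}$ is at least $\gamma^4$, so $(\mathrm{osc}_jg)^2\le C\,\mathrm{Var}(g\mid W_{-j})$. The Cauchy–Schwarz inequality now gives (A.2).

Represent the chain as $W_k=V_k(W_{k-1})$, with a fixed $W_0$. Here the $V_k$ are independent random maps whose values at different states are drawn independently from the transition laws, or from the initial law when $k=1$. Every atom of $V_k$ has probability at least some $c_*=c_*(\gamma)>0$. Given $W$, the maps remain independent, and each is constant with probability at least $c_*$.

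Resample $V_k$ to obtain $W'$. Let $N$ be the first $l\ge1$ such that $V_{k+l}$ is constant or $k+l>p$. Then $(W,N)$ and $(W',N)$ have the same law, and $\mathbb P(N=l\mid W)\le(1-c_*)^{l-1}$. On $\{N=l\}$ the two paths agree outside $J_l=\{k,\dots,k+l-1\}$. Compare both $g(W)$ and $g(W')$ with $\mathbb E(g\mid W_{-J_l})$ and use (A.2) to get

$$\mathbb E\,\mathrm{Var}(g\mid V_{-k})\le2\sum_l(1-c_*)^{l-1}\,\mathbb E\,\mathrm{Var}(g\mid W_{-J_l})\le C\sum_{j\ge k}e^{-c(j-k)}D_j(g).\tag{A.3}$$

If $g$ depends only on $X$, then $D_j(g)\le\mathbb E\,\mathrm{Var}(g\mid X_{-j})$. The Efron–Stein inequality for the $V_k$ therefore gives

$$\mathrm{Var}\,g(X)\le C\sum_j\mathbb E\,\mathrm{Var}\{g(X)\mid X_{-j}\}.\tag{A.4}$$

Every symbol has probability at least $\gamma$ given $X_{-j}$. Hence (c) holds, with $\xi_j=1$ exactly when $X_j$ is the largest symbol.

For a $\{0,1\}$-valued $f(X)$ we have $D_j(f)\le I_j(f)$. Since the atoms of $V_k$ are bounded below, the conditional entropy of $f$ given $V_{-k}$ is at most $C\,\mathbb E\,\mathrm{Var}(f\mid V_{-k})$. By (A.3), these entropies have sum at most $C\sum_jI_j(f)$ and maximum at most $\min\{1,C\max_jI_j(f)\}$. Applying (T1) to the $V_k$ proves (b).

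It remains to prove (a). Given $X_{-j}$, the hidden states form a Markov chain. Each of its forward and backward kernels is proportional to an original transition probability times a weight depending only on the destination. Each kernel thus dominates $\gamma$ times a fixed distribution. The kernels leading from position $k$ to position $j$ do not involve $x_k$. Changing $x_k$ therefore changes the conditional law of $X_j$ by at most $(1-\gamma)^{|j-k|}$ in total variation.

Now $Z_j=\{H(F_j^-)-H(F_j^+)\}/(F_j^+-F_j^-)$ is a bounded Lipschitz function of that law, because all its probabilities are at least $\gamma$. It follows that

$$\mathrm{osc}_k(u^\top Z)\le C\sum_j|u_j|(1-\gamma)^{|j-k|}.$$

The squares of these bounds sum to at most $C\|u\|^2$. Lemma 3 and (A.4) give (a). ∎

### A.2 Proof of Theorems 2 and 3

Write $\bar B=B+\Delta$. Since $\mathbb E(R^2\mid X)=v+\delta^2$, we have $\mu:=\mathbb ET_1=\theta+b$, where

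$$b=\mathbb E_0\big[\{v(w-1)+w\delta^2\}Z\big].$$

Condition 3(a) with $r=2$ gives $\|b\|\le C\bar B$ and $\|\theta\|\le C$. Since $\mathbb E(R^4\mid X)\le C$, it also shows that the covariance matrix of $T_1$ has norm at most $C$. Put $M_L=\sum_{j\in\widehat S_L}\mu_j^2$. Conditionally on the first part of the sample,

$$\mathbb EU_L=M_L,\qquad\mathrm{Var}\,U_L\le C\big(p_L/n^2+M_L/n\big).\tag{A.5}$$

Under $H_0$ we have $\theta=0$, so $M_L\le C\bar B^2\le z_L/2$ for large $C_0$. By Chebyshev's inequality,

$$\mathbb P(U_L>z_L)\le CC_0^{-2}\big\{(L+1)^{-2}+p_L^{-1/2}\big\}.$$

The sum over $0\le L\le\log p$ is at most $CC_0^{-2}$. This proves Theorem 2.

For Theorem 3, Lemma 2 lets us assume $\|\theta\|^2\ge C_1(\psi/n+\bar B^2)$, with $C_1$ as large as we wish. We claim that for a suitable $L$,

$$(L+1)\sqrt{p_L}\le C\psi\qquad\text{and}\qquad\mathbb P\big(M_L\ge\|\theta\|^2/4\big)\ge1-\alpha/2.\tag{A.6}$$

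If $p\le100s^2$, this holds with $L=0$. Otherwise take $L=\lfloor\log(p/4s^2)\rfloor$. Then $4s^2\le p_L\le12s^2$ and $sL\le C\psi$, which gives the first assertion. Also $\psi/n\le C/C_1$, so $L\le n_1$.

Call $j$ *bad* if $|\widehat\mu_j-\mu_j|>\lambda:=C'\sqrt{L/n}$. Each block average has such an error with probability at most $q=C/C'^2$. For large $C'$,

$$\mathbb P(j\text{ is bad})\le2^Lq^{L/2}\le(\alpha/16)e^{-L}.$$

By Markov's inequality, with probability at least $1-\alpha/2$ there are at most $p_L/4$ bad indices and they carry at most a quarter of $\|\theta\|^2$. On this event, $\widehat S_L$ contains at least $s$ indices that are neither bad nor in $S^*$. One of them, say $l$, has $|\mu_l|=|b_l|\le\|b\|/\sqrt s$.

If $j\in S^*\setminus\widehat S_L$ is not bad, then $|\widehat\mu_j|\le|\widehat\mu_l|$, and so

$$|\theta_j|\le|b_j|+2\lambda+\|b\|/\sqrt s .$$

The squares of these $\theta_j$ sum to at most $C(\bar B^2+sL/n)\le\|\theta\|^2/4$. Thus $\widehat S_L$ carries at least half of $\|\theta\|^2$. Since $\|b\|\le\|\theta\|/5$ for large $C_1$, (A.6) follows.

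When $M_L\ge\|\theta\|^2/4$ we have $M_L\ge2z_L$. Then (A.5) and Chebyshev's inequality bound the conditional probability of $\{U_L\le z_L\}$ by $C/C_1\le\alpha/2$. ∎

### A.3 A random monotonic function

The lower bounds share one construction, which uses only Condition 3(c). By subtracting $\widehat m$, we may assume $\widehat m=0$.

Fix $\tau\in\{-1,0,1\}^p$ with support $S$ of size $s$. Let $t\ge1$ be such that $\sigma=t/\sqrt s$ is below a small constant. Put

$$\eta=t/s,\qquad\mathcal S(x)=\{j:\tau_j\xi_j(x)=1\},\qquad\ell(x)=\eta\big\{|\mathcal S(x)|-\mathbb E_0|\mathcal S(X)|\big\}.$$

Lemma 3 gives, for each fixed $r$,

$$\|\ell\|_r\le C_r\sigma,\qquad P_0(|\ell|>y)\le Ce^{-cy/\sigma},\qquad\mathbb E_0e^{\ell}\le C.\tag{A.7}$$

For $J\subseteq S$, define

$$\nu_J=(e^\eta-1)^{|J|}e^{-\eta\,\mathbb E_0|\mathcal S(X)|},\qquad q_J=P_0\{J\subseteq\mathcal S(X)\}.$$

Let the $\Gamma_J$ be independent with $\mathbb P(\Gamma_J\le y)=\exp(-\nu_Je^{-y})$, and set

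$$G(x)=\max_{J\subseteq\mathcal S(x)}\Gamma_J .$$

Both $G$ and $\ell$ depend only on $x_S$ and are monotonic with directions $\tau$. The binomial theorem gives $\sum_{J\subseteq\mathcal S(x)}\nu_J=e^{\ell(x)}$. Therefore

$$G(x)-\ell(x)\ \text{ has the standard Gumbel distribution for every fixed }x.\tag{A.8}$$

Condition 3(c) gives $\mathbb E_0|\mathcal S(X)|\ge c_1s$ with $c_1=1-e^{-1/K}$. Call $J$ *short* if $|J|<c_2t$, and *long* otherwise. For small $c_2$,

$$\sum_{J\text{ short}}\nu_J\le e^{-c_1t}\sum_{i<c_2t}\frac{(2t)^i}{i!}\le e^{-c_1t}\,c_2^{-c_2t}e^{2c_2t}\le e^{-c_1t/2}.$$

Put $c_0=\min(c_1/2,c_2/K)$. Long sets have $q_J\le e^{-c_0t}$, and $\sum_J\nu_Jq_J=\mathbb E_0e^\ell\le C$. Hence

$$\sum_J\nu_Jq_J^2\le Ce^{-c_0t}.\tag{A.9}$$

Let $\mathcal A$ be the event that $\Gamma_J\le-2$ for all short $J$. Since $\mathbb P(\Gamma_J>-2)\le e^2\nu_J$, we have $\mathbb P(\mathcal A^c)\le Ce^{-c_0t}$.

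**Lemma 4.** *Let $|\Psi(x,y)|\le M$, and suppose $\Psi(x,\cdot)$ is constant on $(-\infty,-2]$ for each $x$. Put $\Xi=\int\Psi\{x,G(x)\}\,dP_0(x)$. Then $\mathrm{Var}\,\Xi\le CM^2e^{-c_0t}$. If also $2M\le e^{c_0t}$, then*

$$\mathbb E\big(\mathbf 1_{\mathcal A}\,e^{\Xi-\mathbb E\Xi}\big)\le\exp\{C(1+M)^2e^{-c_0t}\}.$$

*Proof.* Changing $\Gamma_J$ changes $\Xi$ by at most $2Mq_J$, and does not change it if both values are at most $-2$. The Efron–Stein inequality and (A.9) give the variance bound.

On $\mathcal A$, the variable $\Xi$ is a function of the $\Gamma_J$ with $J$ long, which are independent of $\mathcal A$. Condition on $\mathcal A$ and reveal these one at a time. The martingale difference for $J$ is bounded by $2Mq_J\le1$ and has conditional variance at most $4e^2M^2\nu_Jq_J^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, together with (A.9), we obtain

$$\mathbb E\big\{e^{\Xi-\mathbb E(\Xi\mid\mathcal A)}\mid\mathcal A\big\}\le\exp(CM^2e^{-c_0t}).$$

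Finally, $|\mathbb E(\Xi\mid\mathcal A)-\mathbb E\Xi|\le2M\,\mathbb P(\mathcal A^c)$. ∎

The next lemma says that the data look as if $G$ were drawn afresh for each observation. Let $\phi_v$ be the $N(0,v)$ density, and let $\mathrm{TV}$ denote total variation distance.

**Lemma 5.** *Let $0<a\le1/2$ and $v_G(x)=1+a\,u\{x,G(x)\}$, where $0\le u\le1$ and $u(x,\cdot)$ is constant on $(-\infty,-2]$. Let $Q_G$ be the law of $(X,Y)$ with $X\sim P_0$ and $Y\mid X\sim N(0,v_G(X))$, and let $\bar Q=\mathbb EQ_G$. Then*

$$\mathrm{TV}\big(\mathbb EQ_G^{\otimes n},\bar Q^{\otimes n}\big)\le C(1+na^2)e^{-c_0t/2}.$$

*Proof.* We may assume that the right side is less than one. Let $\bar\phi_x=\mathbb E\phi_{v_G(x)}$. Then $\bar\phi_x\ge c\phi_1$, and for $v\in[1,1+a]$ we have $|\phi_v(y)-\bar\phi_x(y)|\le Ca(1+y^2)e^{-y^2/3}$. Consequently,

$$\int(\phi_v-\bar\phi_x)^2/\bar\phi_x\le Ca^2.\tag{A.10}$$

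Let $r_G=dQ_G/d\bar Q-1$, and let $(G',\mathcal A')$ be an independent copy of $(G,\mathcal A)$. Given $G'$, the variable $\Xi=n\int r_Gr_{G'}\,d\bar Q$ has mean zero. By (A.10), it has the form in Lemma 4 with $M=Cna^2$.

Let $\mathcal L=\mathbb E\big(\mathbf 1_{\mathcal A}\,dQ_G^{\otimes n}/d\bar Q^{\otimes n}\big)$, the expectation being over the $\Gamma_J$. Under $\bar Q^{\otimes n}$ its mean is $\mathbb P(\mathcal A)$, and its second moment is

$$\mathbb E\big\{\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal A'}(1+\Xi/n)^n\big\}\le\exp\{C(1+na^2)^2e^{-c_0t}\}.$$

Thus $\int|\mathcal L-1|\,d\bar Q^{\otimes n}\le C(1+na^2)e^{-c_0t/2}$. Adding $\mathbb P(\mathcal A^c)$ completes the proof. ∎

We shall twice use a binary version of $G$. Let $F(z)=1-\exp(-e^z)$, which is 1-Lipschitz and has a bounded second derivative. By (A.7), for small $\sigma$ there is a $y_\tau\in[0,1]$ with $\mathbb E_0F(\ell-y_\tau)=1/2$. Define

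$$f(x)=\mathbf 1\{G(x)>y_\tau\},\qquad\pi_\tau(x)=\mathbb Ef(x)=F\{\ell(x)-y_\tau\}.\tag{A.11}$$

By Lemma 4, $\bar f=\int f\,dP_0$ has mean $1/2$ and variance at most $Ce^{-c_0t}$. Since $d(1+af)=2a\bar f(1-\bar f)$,

$$\mathbb P\{d(1+af)<a/4\}\le Ce^{-c_0t}.\tag{A.12}$$

### A.4 Proof of Theorem 4

Take $t=C_2\log s$, with $C_2$ so large that the bound in Lemma 5 is $o(1)$ whenever $na^2\le s^{A+3}$. Here $o(1)$ refers to $s\to\infty$, uniformly in the other parameters.

We use the usual reduction to two priors. The risk is at least one minus the total variation distance between the two mixtures, minus the prior probabilities of leaving the null and alternative classes. Every null error below is a mixture of centered normal laws with variances in $[1,3/2]$. Its kurtosis is less than $4$, so Condition 1 holds. It suffices to treat the two terms of $\rho_n$ separately.

**The sampling term.** Let

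$$a=\min\Big\{\frac12,\ \frac{c_3\sqrt{s\psi/n}}{\log s}\Big\}$$

with $c_3$ small, so that $na^2\le s^{A+3}$. Draw $\tau$ uniformly among the vectors with $s$ nonzero entries. Take $m=0$, Gaussian $\varepsilon$ and $v=1+af$. By (A.12), $d(v)\ge a/4$ with probability $1-o(1)$.

By Lemma 5, the mixture is within $o(1)$ of $\mathbb E_\tau\bar Q_\tau^{\otimes n}$, where under $\bar Q_\tau$ the response has conditional density $(1-\pi_\tau)\phi_1+\pi_\tau\phi_{1+a}$. Under the null law $Q_0$, let $Y$ be independent of $X$ with density $(\phi_1+\phi_{1+a})/2$. Then

$$d\bar Q_\tau/dQ_0=1+\{\pi_\tau(x)-1/2\}h(y),\qquad h=2\,\frac{\phi_{1+a}-\phi_1}{\phi_{1+a}+\phi_1}.$$

As in (A.10), $N:=n\int h^2dQ_0\le Cna^2$. With $\tau'$ an independent copy of $\tau$, the chi-square divergence of $\mathbb E_\tau\bar Q_\tau^{\otimes n}$ from $Q_0^{\otimes n}$ satisfies

$$1+\chi^2\le\mathbb E_{\tau,\tau'}\exp\{N\,\mathrm{Cov}_0(\pi_\tau,\pi_{\tau'})\}.\tag{A.13}$$

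Under a dependent design, this covariance need not vanish when the supports are disjoint. We replace it by a kernel that does. Applying Condition 3(c) to $g$ and then to each $\partial_jg$ gives

$$\mathrm{Var}_0\,g\le K\sum_j(\mathbb E_0\partial_jg)^2+K^2\sum_{j\ne l}\mathbb E_0(\partial_j\partial_lg)^2 .$$

Take for $g$ any linear combination of the $\pi_\tau$. It follows that the covariance kernel is dominated, in the positive semidefinite order, by

$$\mathcal K(\tau,\tau')=K\sum_j\mathbb E_0(\partial_j\pi_\tau)\,\mathbb E_0(\partial_j\pi_{\tau'})+K^2\sum_{j\ne l}\mathbb E_0\big(\partial_j\partial_l\pi_\tau\cdot\partial_j\partial_l\pi_{\tau'}\big).$$

By the Schur product theorem, entrywise powers preserve this order between positive semidefinite kernels. Expanding the exponential shows that (A.13) remains true with $\mathcal K$ in place of the covariance.

By the mean value theorem,

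$$\mathbb E_0\partial_j\pi_\tau=\eta\tau_j\{\mathbb E_0F'(\ell-y_\tau)+O(\eta)\},\qquad|\partial_j\partial_l\pi_\tau|\le C\eta^2|\tau_j\tau_l| .$$

Let $k\le s$ be the size of the intersection of the two supports. Since $\eta\le\sigma^2=\eta^2s$,

$$\mathcal K(\tau,\tau')\le C\eta^2\big(|\tau^\top\tau'|+\eta k+\eta^2k^2\big)\le C\eta^2\big(|\tau^\top\tau'|+\sigma^2k\big).$$

Put $\lambda=\psi/s=\log(1+\sqrt p/s)$. Then $N\mathcal K\le\beta\lambda(|\tau^\top\tau'|+\sigma^2k)$, where $\beta=CC_2^2c_3^2\le1$.

Given $k$, the product $\tau^\top\tau'$ is a sum of $k$ independent signs. The hypergeometric variable $k$ is dominated in the convex order by a binomial variable with parameters $s$ and $s/p$ (Hoeffding, 1963, Theorem 4). Therefore

$$\mathbb E\,e^{\lambda(|\tau^\top\tau'|+\sigma^2k)}\le2\exp\Big\{\frac{s^2}p\big(e^{\lambda\sigma^2}\cosh\lambda-1\big)\Big\}.$$

If $s^2\le p$, the exponent is at most $s^2e^{2\lambda}/p\le4$. If $s^2>p$, then $\lambda\le\sqrt p/s<1$, and the exponent is at most $C(1+t^2/\sqrt p)\le C$ for large $s$. Jensen's inequality now gives $1+\chi^2\le C^\beta$. This is arbitrarily close to one for small $c_3$, and so $\mathcal R_n(a/4)\ge1-\alpha$.

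**The mean term.** This term matters only if $nB^2>\psi$, in which case $n\le s^A$. Fix $\tau$ and let $a=\min\{1/2,\ c_3B\sqrt s/\log s\}$. Let $\bar\ell$ be $\ell$ truncated to $[-1,1]$, and define

$$M(x)=\operatorname{median}\{\bar\ell(x)-1,\ G(x),\ \bar\ell(x)+1\},\qquad v(x)=1+\frac a4\{M(x)+2\}.$$

This $v$ is monotonic and has the form in Lemma 5. Let $V$ be a standard Gumbel variable truncated to $[-1,1]$. By (A.8), $M(x)$ has the law of $V+\ell(x)$ whenever $|\ell(x)|\le1$.

The random probabilities $P_0(M>1/2)$ and $P_0(M<-1/2)$ have means tending to $\mathbb P(V>1/2)>0.45$ and $\mathbb P(V<-1/2)>0.19$. By Lemma 4, both exceed $1/10$ with probability $1-o(1)$. On that event $d(v)\ge a/40$.

Attach an independent standard normal variable $g(b)$ to each $b\in\{-1,1\}^p$. With $\varepsilon_0$ standard normal, consider

$$\begin{aligned}\text{alternative:}\quad&Y=\{a\bar\ell_-(X)/4\}^{1/2}g(\xi)+v(X)^{1/2}\varepsilon_0,\\ \text{null:}\quad&Y=\{a\bar\ell_+(X)/4\}^{1/2}g(\xi)+\{1+a(V+2)/4\}^{1/2}\varepsilon_0 .\end{aligned}$$

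In each line the first term is the mean $\delta(X)$. In the null model, $V$ is drawn independently for each observation and is part of the error.

In both models, (A.7) gives $\mathbb E\|\delta\|_4^4\le Ca^2\sigma^2\le CC_2^2c_3^2B^2$. For small $c_3$, therefore, $\|\delta\|_4^2\le B$ with probability at least $1-\alpha/4$. To enforce $|\delta|\le1$, truncate $\delta$ to $[-1,1]$. This changes the sample with probability at most $n\,\mathbb E\delta^{2r}\le C_rs^A\sigma^r$, which is $o(1)$ for a fixed $r>2A$.

Two observations share a sign vector with probability at most $n^2e^{-p/K}=o(1)$. We may thus treat the values $g(\xi)$ as independent across observations. Adding the mean term is then a fixed Markov kernel, which cannot increase total variation. By Lemma 5, we may also draw $G$ afresh for each observation. Finally, (A.7) shows that all $|\ell(X_i)|\le1$ with probability $1-o(1)$.

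Since $\ell+\ell_-=\ell_+$, both models now give independent observations with

$$Y\mid X,V\ \sim\ N\Big(0,\ 1+\frac a4\{V+2+\ell_+(X)\}\Big).$$

The two mixtures are within $o(1)$ of each other, and $\mathcal R_n(a/40)\ge1-\alpha$. ∎

### A.5 Proof of Theorem 5

Fix $\tau$ and take $t=C_2\log(en)$. The constant $C_2$ is chosen large first, and the constants in the theorem afterwards, so $\sigma$ is as small as we wish. Let $f$ and $\pi=\pi_\tau$ be as in (A.11). Under the alternative take $m=0$, Gaussian $\varepsilon$ and $v=1+f/2$. By (A.12), $d(v)\ge1/8$ with probability at least $1-Ce^{-c_0t}$.

We choose the feature distribution so as to cancel the trend in $\pi$. Let $\mathcal G=\{x:|\pi(x)-1/2|\le1/10\}$. On $\mathcal G$ define

$$w_0(x,1)=\frac1{2\pi(x)},\qquad w_0(x,0)=\frac1{2\{1-\pi(x)\}},$$

and let $w_0=1$ elsewhere. Let $w(x)$ be the density proportional to $w_0\{x,f(x)\}$.

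We have $5/6\le w_0\le5/4$ and $|w_0-1|\le3|\pi-1/2|$. Also $\|\pi-1/2\|_2\le\|\ell\|_2\le C\sigma$, because $F$ is 1-Lipschitz and $\mathbb E_0\pi=1/2$. The normalizing constant is therefore $1+O(\sigma)$. For every realization of $G$, it follows that $1/2\le w\le2$ and $\|w-1\|_2\le C\sigma\le\Delta$.

A sample of pairs $(X,f(X))$ with this feature density can be produced by rejection sampling. Propose $X_i\sim P_0$ and accept with probability $(4/5)w_0\{X_i,f(X_i)\}\ge2/3$. For a suitable $n'=Cn$, the first $n'$ proposals yield $n$ acceptances except with probability $\alpha/8$, whatever the labels are.

We next replace the labels $f(X_i)$, $i\le n'$, by conditionally independent Bernoulli variables with means $\pi(X_i)$. Let $N_J$ count the indices $i\le n'$ with $J\subseteq\mathcal S(X_i)$. Whenever $N_J\ge2$, give each of these observations its own independent copy of $\Gamma_J$. The new labels have the required law. They agree with the old ones unless some $\Gamma_J$ with $N_J\ge2$, or one of its copies, is positive. By (A.9), this has probability at most

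$$2\sum_J\nu_J\,\mathbb E\{N_J(N_J-1)\}\le Cn^2e^{-c_0t}.$$

After the replacement, the accepted pairs are independent. Their features have distribution $P_0$, and on $\mathcal G$ their labels are fair coins, because

$$\pi(x)w_0(x,1)=\{1-\pi(x)\}w_0(x,0)=1/2 .$$

Let $Q_0$ be the null law with $X\sim P_0$ and with $Y$ independent of $X$ and of density $(\phi_1+\phi_{3/2})/2$. The alternative mixture is within

$$\alpha/4+Cn^2e^{-c_0t}+nP_0(\mathcal G^c)$$

of $Q_0^{\otimes n}$ in total variation. The second term is small for large $C_2$.

For the third term, $|\pi-1/2|\le|\ell|+C\sigma$, so $P_0(\mathcal G^c)\le P_0(|\ell|>1/20)$. By (A.7) this is at most $Ce^{-c\sqrt s/t}$. For independent features, Hoeffding's inequality improves the bound to $2e^{-cs/t^2}$. Hence $nP_0(\mathcal G^c)$ is small when $\log^4(en)\le cs$, or when $\log^3(en)\le cs$, respectively. ∎

### A.6 Proof of Theorem 6

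The lower bound follows from Theorem 5. If $w$ is known, keep each observation with probability $1/\{2w(X_i)\}$. Half are kept on average and their features are uniform, so Theorems 1–3 give the last assertion.

For the upper bound, let $P$ be the true feature distribution and let $d(v)\ge\rho$. We find a set in $\mathcal E$ that is correlated with $v$. To do so, we tilt the uniform distribution until $v$ has a small total influence, and then approximate $v$ by low-order interactions as in Bshouty and Tamon (1996).

**Step 1: tilting.** Let $\tau$ record the directions of $v$ on $S^*$ and vanish elsewhere. For $0\le h\le1$, let $P_h$ have density $\varphi_h(x)\propto e^{h\tau^\top x}$ on $[0,1]^p$. It is a product distribution with marginal densities at most $e$. Write $\mathbb E_h$ and $\|\cdot\|_{(h)}$ for its expectation and $L^2$ norm.

Put $\bar v=\mathbb E_Pv$. Then $\mathbb E_0|v-\bar v|\ge\rho/2$. Since $1/2\le w\le2$,

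$$\mathbb E_0(v-\bar v)_+\ge\tfrac12\mathbb E_P(v-\bar v)_+=\tfrac14\mathbb E_P|v-\bar v|\ge\rho/16 .$$

By monotonicity, $\mathbb E_h(v-\bar v)_+$ is nondecreasing in $h$. Hence

$$\|v-\bar v\|_{(h)}\ge\rho/16\qquad(0\le h\le1).\tag{A.14}$$

Suppose a real variable $U$ has density at most $e$, and $\mathbb P(U>y)=r\in(0,1)$. Its conditional means above and below $y$ differ by at least $r/(2e)+(1-r)/(2e)$. Thus $\mathrm{Cov}(\mathbf 1\{U>y\},U)\ge r(1-r)/(2e)$. Integrating over level sets gives $\mathrm{Cov}\{g(U),U\}\ge c\,\mathrm{Var}\,g(U)$ for every nondecreasing $g$ with values in $[0,2]$. Therefore

$$\frac d{dh}\mathbb E_hv=\sum_j\mathrm{Cov}_h(v,\tau_jX_j)\ge c\sum_j\mathbb E_h\mathrm{Var}_h(v\mid X_{-j}).$$

Let $h_0=(\log s/s)^{1/3}$. Since $0\le v\le2$, there is an $h\in[0,h_0]$ with

$$\sum_j\mathbb E_h\mathrm{Var}_h(v\mid X_{-j})\le C/h_0 .\tag{A.15}$$

**Step 2: approximation.** Let $v^\square$ be the conditional expectation of $v$ under $P_h$ given the grid intervals containing the coordinates of $X$. Along any coordinate line, the oscillations of $v$ on the $k$ intervals sum to at most $2$, and each interval has probability at most $e/k$. The conditional Efron–Stein inequality gives $\|v-v^\square\|_{(h)}^2\le Cs/k$.

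Let $v^\square=\sum_{J\subseteq S^*}v_J$ be the Hoeffding decomposition under $P_h$. Its components are conditional expectations of the components of $v$, so (A.15) gives $\sum_J|J|\,\|v_J\|_{(h)}^2\le C/h_0$. Put $v_*=\sum_{|J|\le r}v_J$. With $k=\lceil C's\rceil$, $r=\lceil C'/h_0\rceil$ and $C'$ large,

$$\|v-v_*\|_{(h)}\le\rho/128 .$$

Together with (A.14), this yields

$$\begin{aligned}\mathbb E_P\{(v-\bar v)\,\varphi_h\,(v_*-\bar v)\}&=\mathbb E_h\{w\,(v-\bar v)(v_*-\bar v)\}\\&\ge\tfrac12\|v-\bar v\|_{(h)}^2-2\|v-\bar v\|_{(h)}\|v-v_*\|_{(h)}\ \ge\ c .\end{aligned}$$

**Step 3: reduction to one set.** We have $|v_J|\le2^{|J|+1}$, and $v_J$ is constant on each of $k^{|J|}$ grid boxes. So $v_*-\bar v$ is a linear combination of indicators of grid boxes, with absolute coefficients summing to at most $D=2(1+2ks)^r$. Some box $\mathcal C$ therefore satisfies

$$\big|\mathbb E_P\{(v-\bar v)\,\varphi_h\mathbf 1_{\mathcal C}\}\big|\ge c/D .$$

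Let $\kappa_*=\sup_{E\in\mathcal E}|\mathrm{Cov}_P(v,\mathbf 1_E)|$. Write $\varphi_h=\int_0^\infty\mathbf 1\{\varphi_h>y\}\,dy$, and note that $\mathcal C\cap\{\varphi_h>y\}\in\mathcal E$. By Markov's inequality,

$$\frac cD\le\int_0^\infty\min\Big\{\kappa_*,\ \frac{4\,\mathbb E_0\varphi_h^2}{y^2}\Big\}dy=4\big(\kappa_*\,\mathbb E_0\varphi_h^2\big)^{1/2}.$$

Hoeffding's lemma gives $\mathbb E_0\varphi_h^2\le e^{sh_0^2/2}$. Consequently,

$$\kappa_*\ge cD^{-2}e^{-sh_0^2/2}\ge\exp\big(-Cs^{1/3}\log^{2/3}s\big)=:\kappa .$$

**Step 4: sampling error.** Since $B=0$, the covariance of $R^2$ and $\mathbf 1_E$ equals $\mathrm{Cov}_P(v,\mathbf 1_E)$, which vanishes under $H_0$. On $n$ points, the class $\mathcal E$ picks out at most $(n+1)(2p+1)^s(k+1)^s$ subsets. Symmetrization, the maximal inequality for finitely many Rademacher sums, and $\mathbb ER^4\le C$ give

$$\mathbb E\sup_{E\in\mathcal E}\big|\widehat{\mathrm{Cov}}(R^2,\mathbf 1_E)-\mathrm{Cov}_P(v,\mathbf 1_E)\big|\le C\sqrt{\frac{s\log p+\log n}n}.$$

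For $n=\lceil\kappa^{-3}\log p\rceil$ and large $s$, this is at most $\alpha\kappa/4$. By Markov's inequality, each error probability of the test (4) is at most $\alpha/2$. ∎

## B Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

Condition on $X_{-j}$, and write $X_j$ as the conditional quantile of a uniform variable $U$. Then $Z_j=\mathbb E[\log\{U/(1-U)\}\mid X]$. A $\{0,1\}$-valued $f$ that is nondecreasing in $x_j$ equals $\mathbf 1\{U>1-r\}$ almost surely, where $r=\mathbb E_0(f\mid X_{-j})$. Hence

$$\mathbb E_0(fZ_j\mid X_{-j})=\int_{1-r}^1\log\frac u{1-u}\,du=H(r).$$

The sign is reversed if $f$ is nonincreasing in $x_j$. All level sets of $v$ have the same direction in $x_j$, so the identity follows from $v=\int_0^\infty\mathbf 1\{v>y\}\,dy$.

For the inequality, use $H(r)\ge2r(1-r)$. The right side is the conditional probability that $f$ changes when $X_j$ is replaced by $\widetilde X_j$. Integrate again over the level sets. ∎

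### B.2 Proof of Lemma 2

We may assume $d(v)>0$. Let $f_y=\mathbf 1\{v>y\}$, and let $X'$ be an independent copy of $X$. Put

$$g=\int_0^2\mathrm{Var}_0f_y\,dy=\tfrac12\mathbb E_0|v(X)-v(X')|\ge d(v)/2 .$$

Since $\|\theta\|\ge s^{-1/2}\sum_j|\theta_j|$, it suffices to prove that either $\max_j|\theta_j|\ge gs^{-1/4}$ or $\sum_j|\theta_j|\ge cg\log s$. Lemma 1 and Condition 3(b) give $\sum_j|\theta_j|\ge g/K$, so we may take $s$ large. Suppose that $\max_j|\theta_j|<gs^{-1/4}$.

Let $M=\lceil s^{1/8}\rceil$. Partition $[0,2]$ into at most $M$ intervals, on each of which $\mathbb E_0f_y$ varies by at most $1/M$. Since $\mathrm{Var}_0f_y\le1/4$, the intervals of length at most $g/M$ contribute at most $g/4$ to the integral defining $g$.

For $y,y'$ in the same interval, the bound $|H(a)-H(b)|\le H(|a-b|)$ and Jensen's inequality give $|I_j(f_y)-I_j(f_{y'})|\le H(1/M)$. If that interval is longer than $g/M$, averaging over $y'$ and using Lemma 1 gives

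$$I_j(f_y)\le M|\theta_j|/g+H(1/M)\le Cs^{-1/9}\qquad\text{for every }j.$$

On these intervals, Condition 3(b) yields $\sum_jI_j(f_y)\ge c\,\mathrm{Var}_0f_y\,\log s$. Integrating gives $\sum_j|\theta_j|\ge cg\log s$. ∎

### B.3 Proof of Lemma 3

Let $M(\lambda)=\mathbb Ee^{\lambda(h-\mathbb Eh)}$. If $|\lambda|\sigma\le1$, then $\mathrm{osc}_j\,e^{\lambda h/2}\le|\lambda|a_je^{\lambda h/2}$ pointwise. The variance inequality gives

$$(1-K\lambda^2\sigma^2)M(\lambda)\le M(\lambda/2)^2 .$$

Suppose also that $K\lambda^2\sigma^2\le1/2$. Iterating, and using $M(\lambda/2^i)^{2^i}\to1$, we obtain

$$M(\lambda)\le\prod_{i\ge0}\big(1-K\lambda^2\sigma^24^{-i}\big)^{-2^i}\le e^{4K\lambda^2\sigma^2}.\qquad∎$$
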